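# Coverability Suffices without Resets: Nearly Minimax Optimal Regret for Average-reward MDPs with General Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider average-reward reinforcement learning on a single trajectory, where the transition kernel belongs to an arbitrary known class of $N$ models. We show that coverability, a general condition for efficient exploration in episodic problems, remains sufficient when the learner can never reset. Our algorithm LQPS has expected regret $\tilde O(H\sqrt{CT\log N})$ over $T$ steps, where $H$ bounds the span of the optimal bias and $C$ is the coverability coefficient from the initial state. No mixing, recurrence or diameter assumption is made. A lower bound shows that this rate is optimal in all four parameters, up to powers of $\log T$. In particular, the minimax regret of rank-$d$ MDPs with unknown features and $A$ actions is $\tilde\Theta(H\sqrt{dAT\log N})$. The same algorithm attains $\tilde O(d\sqrt{HT})$ on linear mixture MDPs. For an unknown span, we determine the optimal trade-off between the regret on small-span and large-span instances.

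## 1 INTRODUCTION

In many control problems the learner follows one long trajectory and cannot restart after a mistake. The standard model is the infinite-horizon average-reward Markov decision process (MDP). With $S$ states, $A$ actions and bias span $H$, its minimax regret is $\tilde\Theta(\sqrt{HSAT})$ (Jaksch et al., 2010; Zhang and Ji, 2019; Boone and Zhang, 2024).

Wu, Zhou and Gu (2022) obtained the first minimax rate with function approximation. It is $\tilde\Theta(d\sqrt{DT})$ for linear mixture MDPs with $d$ known features and diameter $D$. Later work replaced the diameter by the span (Chae et al., 2025) and allowed nonlinear classes of small eluder-type dimension (He et al., 2024). These results rest on one mechanism: an optimistic learner can be surprised only a few times, so it rarely pays for a change of policy.

Episodic theory reaches much further. It handles unknown representations and exogenous noise under *coverability* (Xie et al., 2023), a property of the true dynamics that places no structural restriction on the function class. Its proofs use resets in an essential way, because they compare many episodes that start from the same distribution. On a single trajectory, the distribution of states may drift forever, and optimism can then fail outright. This raises the question of whether coverability permits learning without resets, and at what rate.

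**Main contribution.** We answer this question with an algorithm called Lazy Quantile Posterior Sampling (LQPS).

- Its regret is $\tilde O(H\sqrt{CT\log N})$ for every model class, where $C$ is the usual episodic coverability coefficient at horizon $T$ (Theorem 5.1). This covers low-rank MDPs with unknown features, and block MDPs whose exogenous noise never mixes.
- Every algorithm has regret $\Omega(\min\{T,H\sqrt{CT\log N}\})$, even on uniformly mixing low-rank MDPs (Theorem 5.4). The improvement from $H$ to $\sqrt H$ that Bernstein-type methods give for known features is therefore impossible here.
- On linear mixture MDPs, LQPS recovers the known rate $\tilde O(d\sqrt{HT})$ (Theorem 5.3).
- If the span is unknown and coverability holds from every state, any guess $H_0$ gives the factor $H_0+H^2/H_0$ in place of $H$. This trade-off is optimal (Theorems 5.2 and 5.5).

**Technical novelty.** The upper bound rests on three ideas.

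1. *A decoupling inequality for long trajectories.* Refuting a model many times in one episode removes little more posterior mass than refuting it once. The usual step-by-step decoupling ignores this saturation. We count an error of one model only to the extent that the model being followed also errs (Lemma A.3).
2. *Counting policy changes by information.* We allow about $\sqrt T$ changes and charge them to elapsed time, to prediction error, or to lost posterior mass (Lemma A.4).
3. *Coverability is a supermartingale.* A bound from the initial state therefore controls, on average, coverability from the states that the learner visits (Lemma A.5).

**Notation.** We write $x=(s,a)$ and $x_t=(s_t,a_t)$. For a kernel $P$, let $Pf(x)=\sum_{s'}P(s'|x)f(s')$. The notation $O(\cdot)$ hides absolute constants, and $\tilde O(\cdot)$ also hides powers of $\log T$. We assume $T\ge3$ and set $\beta=\log(NT)$. We use Ville's inequality: a nonnegative supermartingale started at $y_0$ ever reaches $y$ with probability at most $y_0/y$.

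## 2 RELATED WORK

**Average-reward MDPs.** In the tabular case, the optimal leading term is attainable without knowing the span (Boone and Zhang, 2024), at a price in lower-order terms (Zamir et al., 2026). For linear MDPs with known features, Wei et al. (2021) and Hong and Tewari (2025) prove $\tilde O(H\sqrt{d^3T})$. The closest general result is the optimistic algorithm LOOP of He et al. (2024), whose eluder-type coefficient also limits the number of policy changes. We know of no earlier $\sqrt T$ bound under coverability in this setting, even for low-rank MDPs.

**Coverability and unknown representations.** Xie et al. (2023) introduced coverability and proved episodic regret bounds under Bellman completeness. Amortila et al. (2024) gave model-based episodic algorithms. Episodic low-rank MDPs were studied by Agarwal et al. (2020) and Uehara et al. (2022), and exogenous block MDPs by Efroni et al. (2022). Levine et al. (2025) learn the latter from one trajectory, assuming deterministic latent dynamics and fast-mixing noise. The low-rank lower bound of Zhao et al. (2023) corresponds to $\sqrt{HdAT}$ in our notation. Theorem 5.4 is larger by a factor $\sqrt{H\log N}$.

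**Posterior sampling.** Our analysis builds on the decoupling arguments of Russo and Van Roy (2016), Foster et al. (2021) and Zhang (2022). Tempered posteriors with Hellinger potentials appear in the episodic algorithm of Agarwal and Zhang (2022). Infrequent resampling is used by Ouyang et al. (2017), and posterior quantiles by Kaufmann et al. (2012).

## 3 PRELIMINARIES

The state space $\mathcal S$ is finite but may be arbitrarily large. There are $A$ actions, and the reward $r(x)\in[0,1]$ is known. The learner knows a class $\mathcal M$ of at most $N$ models with kernels $P_M$. The class contains the true model $M^*$, whose kernel is $P^*$.

We assume that the true model has a solution of the Bellman optimality equation

$$\rho_M+h_M(s)=\max_a\{r(s,a)+P_Mh_M(s,a)\}.\tag{1}$$

Every weakly communicating MDP has one. Models without a solution are discarded. For each remaining model, fix a solution of least span with $\min h_M=0$, and a greedy policy $\pi_M$. Then $\rho_M\in[0,1]$. Put $H_M=\max\{1,\max h_M\}$, and write $\rho^*,H^*$ for the values at $M^*$. Starting from $s_1$, the learner incurs

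$$\mathrm{Regret}(T)=\sum_{t=1}^T\big(\rho^*-r(x_t)\big).$$

**Definition 3.1 (coverability).** Under the true kernel, let

$$C_j(s)=\sum_x\sup_\pi\ \mathbb P^\pi(x_j=x\mid s_1=s),$$

where $\pi$ ranges over all policies. Define

$$C=\max_{j\le T}C_j(s_1),\qquad \bar C=\max_{j\le T}\max_sC_j(s).$$

Equivalently, $C$ is the least number such that, at each time, the occupancy measures of all policies are at most $C$ times one common distribution. This is the coefficient of Xie et al. (2023). The common distribution is unknown and may change arbitrarily with time. Two standard examples follow.

**Low-rank MDPs.** If the matrix $P^*$ has rank at most $d$, then $\bar C\le dA$. To see this, choose rows that form a basis of the row space with maximal volume. By Cramer's rule, every row is a combination of them with coefficients in $[-1,1]$. Hence $\sum_{s'}\max_xP^*(s'|x)\le d$.

**Exogenous block MDPs.** Suppose each state is emitted from a latent pair $(z,\xi)$, which it determines. The variable $z$ takes at most $Z$ values, and $\xi$ is a Markov chain unaffected by the learner. The law of $\xi_j$ does not depend on the policy, so $\bar C\le ZA$. The chain $\xi$ need not mix or revisit any value within $T$ steps.

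## 4 ALGORITHM

**Why optimism fails.** Let the state consist of a counter modulo $T$ and the current reward. In the true model, action 0 makes the next reward $1/2$ and action 1 makes it $0$. Model $j$ differs only at counter value $j$, where it claims that action 1 yields $y_j$, with $1\ge y_1>\dots>y_T>1/2$. Here $\bar C\le4$, $N=T+1$, and all spans are at most 2. A learner that follows the unrefuted model of highest gain plays action 1 at every step and has linear regret. Foster and Rakhlin (2020) give a similar example for contextual bandits.

**Posterior.** LQPS maintains a tempered posterior and its mean:

$$q_t(M)\propto\prod_{i<t}P_M(s_{i+1}|x_i)^{1/2},\qquad \bar P_t=\sum_Mq_t(M)P_M.$$

**Candidates.** The inputs are a set $\mathcal B$ of span levels and a resolution $\kappa>0$. A *candidate* is a pair $c=(g,B)$, where $B\in\mathcal B$ and $g\in[0,1]$ is an integer multiple of $\kappa B^2$. It represents the set

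$$\mathcal M_c=\{M:\rho_M\ge g,\ H_M\le B\}.$$

> **Algorithm 1: Lazy Quantile Posterior Sampling (LQPS)**
>
> Delete all models with $H_M>\max\mathcal B$. List the candidates in decreasing order of $g-\kappa B^2$. Let $c$ be the first one and set $t=1$.
>
> For episodes $k=1,2,\dots$, while $t\le T$:
>
> 1. While $q_t(\mathcal M_c)<1/(NT)$, advance $c=(g,B)$ to the next candidate.
> 2. Draw $M_k$ from $q_t$ conditioned on $\mathcal M_c$. Set $U=0$.
> 3. Repeat until $U\ge B$ or $t>T$:
>    - Play $a_t=\pi_{M_k}(s_t)$.
>    - Add $|(P_{M_k}-\bar P_t)h_{M_k}(x_t)|$ to $U$.
>    - Observe $s_{t+1}$ and increase $t$ by one.

An episode is only a stretch of time with a fixed policy, and the state is never reset. The last candidate contains every model, so Step 1 terminates. Step 1 chooses the target gain optimistically, and Step 2 randomizes among the models that promise this gain. Step 3 keeps a model until its disagreement with the posterior mean reaches the cost of a switch.

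## 5 MAIN RESULTS

**Theorem 5.1.** *Suppose $H^*\le H$. With $\mathcal B=\{H\}$ and $\kappa=H^{-1}\sqrt{C\beta\log^3T/T}$, LQPS satisfies*

$$\mathbb E[\mathrm{Regret}(T)]=O\Big(H\sqrt{CT\log(NT)}\,\log^{3/2}T\Big).$$

Any upper bound on $C$ may be used in its place. If one tunes for $\bar C$, the proof gives $O(H\sqrt{\bar CT\log(NT)\log T})$.

**Theorem 5.2.** *Fix $H_0\in[1,\sqrt T]$ and set $\kappa=H_0^{-1}\sqrt{\bar C\beta\log^2T/T}$. Let $\mathcal B$ consist of the powers of two in $[1,\kappa^{-1/2}]$. Then, whatever the value of $H^*$, LQPS satisfies*

$$\mathbb E[\mathrm{Regret}(T)]=O\Big(\Big(H_0+\frac{(H^*)^2}{H_0}\Big)\sqrt{\bar CT\log(NT)}\,\log T\Big).$$

The next result makes no coverability assumption.

**Theorem 5.3.** *Suppose $H^*\le H$ and all kernels of $\mathcal M$ lie in a $d$-dimensional linear space. With $\mathcal B=\{H\}$ and $\kappa H^2=\sqrt{Hd\beta\log T/T}$, LQPS satisfies*

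$$\mathbb E[\mathrm{Regret}(T)]=O\Big(\sqrt{HdT\log(NT)\log T}\Big).$$

*For the infinite class of linear mixture MDPs with a given $d$-dimensional feature map and span at most $H$, running LQPS on a net gives $O(d\sqrt{HT}\log T)$.*

**Comparison with UCRL2-VTR.** The span is at most the diameter. Theorem 5.3 therefore recovers, in expectation, the rates of Wu et al. (2022) and Chae et al. (2025). That rate is not new. We include it to show that one algorithm is nearly optimal under both kinds of structure.

We now turn to lower bounds. They hold for randomized algorithms that know the class.

**Theorem 5.4.** *There are absolute constants $c_1,c_2>0$ with the following property. Let $d\ge5$, $A\ge2$, $H\ge c_1\log d$, $T\ge c_1H$ and $N\ge(dAT)^8$. There is a class of at most $N$ models, each of rank at most $d$ and span at most $H$, such that every algorithm has, on some model,*

$$\mathbb E[\mathrm{Regret}(T)]\ge c_2\min\Big\{T,\ H\sqrt{dAT\log N}\Big\}.$$

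*In each model, every transition returns to the initial state with probability at least $1/H$.*

These models have $C\le\bar C\le dA$. So Theorem 5.1 is minimax optimal up to powers of $\log T$, both for coverable MDPs and for low-rank MDPs. The hard instances restart by themselves every $H$ steps on average, which shows that such restarts do not improve the minimax rate.

**Theorem 5.5.** *Let $A\ge2$, $H\ge1$ and $0<R\le T$. There is a class of at most $A+4T$ weakly communicating models with $\bar C\le3A$, in which one model $M_0$ has span at most 1 and the others have span at most $H$. Any algorithm with expected regret at most $R$ on $M_0$ has, on another model,*

$$\mathbb E[\mathrm{Regret}(T)]\ge\min\Big\{\frac T{16},\ \frac{H^2AT}{64R}\Big\}-H.$$

Taking $R=H_0\sqrt{AT}$ shows that the term $(H^*)^2/H_0$ in Theorem 5.2 is necessary. In contrast to the tabular case, not knowing the span changes the leading term.

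## 6 CONCLUSION AND FUTURE WORK

Coverability and a bounded bias span suffice for nearly minimax optimal regret on a single trajectory, for any finite model class. The result is statistical. LQPS plans in every model and maintains a posterior over the class, and we do not claim an oracle-efficient implementation. It also needs a class that contains the whole kernel, including any exogenous dynamics. Whether a class of value functions is enough remains open.

## A Proof of Theorems 5.1 and 5.2

We may assume that $T^{-2}\le\kappa\le1$, that $\kappa B^2\le1$ for all $B\in\mathcal B$, and that some level is at least $H^*$. Otherwise the bounds of Theorems 5.1–5.3 are $\Omega(T)$ and hold for arbitrary play. Let $B_*$ be the smallest level that is at least $H^*$. There are at most $3T^2$ candidates.

### A.1 Definitions and lemmas

Define the Hellinger errors

$$\varepsilon_M(x)=1-\sum_{s'}\sqrt{P_M(s'|x)P^*(s'|x)},\qquad \bar\varepsilon_t=\sum_Mq_t(M)\varepsilon_M(x_t).$$

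Write $\mathbb Vf=P^*f^2-(P^*f)^2$.

**Lemma A.1.**

1. *With probability at least $1-1/T$, we have $q_t(M^*)\ge1/(NT)$ for all $t$.*
2. *$\mathbb E\sum_t\bar\varepsilon_t\le\log N$.*
3. *For $f:\mathcal S\to[0,1]$, we have $|(P_M-P^*)f|\le\min\{\sqrt{2\varepsilon_M},\ 2\varepsilon_M+2\sqrt{2\varepsilon_M\mathbb Vf}\}$. The same bound holds at $x_t$ with $\bar P_t,\bar\varepsilon_t$ in place of $P_M,\varepsilon_M$.*

Consider an episode $k$ that starts at time $\tau$ and uses $c=(g,B)$. Let $\mathbb E_k$ and $\mathbb P_k$ condition on the history just before $M_k$ is drawn, and let $\nu_k$ be the conditional law of $M_k$. For $M\in\mathcal M_c$ and $t$ in the episode, define the value errors

$$e_M(x)=\frac{|(P_M-P^*)h_M(x)|}B,\qquad \bar e_t=\frac{|(\bar P_t-P^*)h_{M_k}(x_t)|}B.$$

Both lie in $[0,1]$. The *information* of the episode is

$$I_k=\sum_M\nu_k(M)\,\mathbb E_k\min\{1,\Lambda_M\},\qquad \Lambda_M=\sum_{t\in\text{episode }k}\varepsilon_M(x_t).$$

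The trajectory here is generated by $M_k$, which is drawn independently of the summation index $M$.

**Lemma A.2.** *For each candidate $c$ and $p\in(0,1)$, with probability at least $1-p$,*

$$\sum_{k\text{ using }c}I_k\le8\log\frac{1+N^2T}p.$$

We measure the duration of an episode by one of two *clocks*, which appear only in the analysis:

- the *coverage clock* $v_t=\min\{C_{t-\tau+1}(s_\tau),\,2T\}$;
- the *variance clock* $v_t=\mathbb Vh_{M_k}(x_t)/B^2$.

Let $\sigma$ be the first time in the episode at which $\sum_{t=\tau}^\sigma e_{M_k}(x_t)\ge1/2$. Call the episode *$m$-fast* if $\sigma$ exists and $\sum_{t=\tau}^\sigma v_t\le m$. Let $\alpha_k(m)$ be the $\mathbb P_k$-probability of this event.

**Lemma A.3 (decoupling).** *For every integer $1\le m\le T$,*

$$\alpha_k(m)^2\le\Gamma mI_k.$$

*Here $\Gamma=16$ for the coverage clock. Under the assumption of Theorem 5.3, $\Gamma=400d$ for the variance clock.*

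Let $K_c$ and $T_c$ be the numbers of episodes and steps that use $c$. Let $V_c$, $E_c$ and $D_c$ be the sums of $v_t$, $\bar e_t$ and $\bar\varepsilon_t$ over those steps.

**Lemma A.4 (number of episodes).** *In either case of Lemma A.3, there are random variables $L_c\ge0$ with $\mathbb E\sum_cL_c\le2$ such that, simultaneously for all $c$ and all real $m\ge1$,*

$$K_c\le2L_c+4E_c+2V_c/m+O(\Gamma\beta m).$$

**Lemma A.5.** *The coverage clock satisfies $\mathbb Ev_t\le C(1+\log2T)$ for every $t\le T$.*

These lemmas are proved in Appendix D.

### A.2 Regret decomposition

For $c=(g,B)$, put $\delta_c=g-\rho^*+2\kappa B_*^2\le3$. Call $c$ *good* if $\delta_c>\kappa B^2$. The good candidates form an initial segment of the list.

The candidate at level $B_*$ with the largest $g\le\rho^*$ is good and contains $M^*$. By Lemma A.1, the algorithm passes it with probability at most $1/T$. Steps that use other than good candidates therefore contribute at most 1 to the expected regret.

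In an episode that uses $c=(g,B)$, write $h=h_{M_k}$. Equation (1) gives

$$g-r(x_t)\le(P_{M_k}-\bar P_t)h(x_t)+(\bar P_t-P^*)h(x_t)+\big[P^*h(x_t)-h(s_{t+1})\big]+\big[h(s_{t+1})-h(s_t)\big].$$

Sum over the episode. The first term totals at most $2B$ by the stopping rule, and the second at most $B\sum\bar e_t$. The third is a martingale difference. The fourth telescopes to at most $B$. Hence

$$\mathbb E[\mathrm{Regret}(T)]\le1+2\kappa B_*^2T+\mathbb E\sum_{c\text{ good}}\big[B(3K_c+E_c)-\delta_cT_c\big].\tag{2}$$

At a fixed level $B$, the $i$-th smallest good value of $\delta_c$ exceeds $i\kappa B^2$. Therefore

$$\sum_{c\text{ good}}\frac{B^2}{\delta_c}=O\Big(\frac{|\mathcal B|\log T}\kappa\Big).\tag{3}$$

### A.3 Completing the proofs

Use the coverage clock. Let $\hat C\ge1$ be any random variable such that

$$\sum_{c\text{ good}}\delta_cV_c\le\hat C\sum_{c\text{ good}}\delta_cT_c.\tag{4}$$

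For each good $c$, apply Lemma A.4 with $m=12B\hat C/\delta_c\ge1$. A random choice is allowed because the lemma holds for all $m$ at once. We obtain

$$B(3K_c+E_c)\le6BL_c+13BE_c+\frac{\delta_cV_c}{2\hat C}+O\Big(\frac{\hat C\beta B^2}{\delta_c}\Big).$$

By Lemma A.1, $13B\bar e_t\le13B\sqrt{2\bar\varepsilon_t}\le\kappa B^2/2+169\bar\varepsilon_t/\kappa$. Thus

$$13BE_c\le\delta_cT_c/2+169D_c/\kappa.$$

Substitute these bounds into (2). By (4), the terms in $\delta_cT_c$ and $\delta_cV_c$ have a nonpositive sum. Using (3), $B\le1/\kappa$ and $\mathbb E\sum_cD_c\le\log N$, we get

$$\mathbb E[\mathrm{Regret}(T)]\le2\kappa B_*^2T+O\Big(\frac{\mathbb E[\hat C]\,|\mathcal B|\,\beta\log T}\kappa\Big).\tag{5}$$

**Proof of Theorem 5.1.** With one level, $\delta_c$ is nonincreasing in time, and good candidates are used on an initial time interval. By summation by parts, (4) holds with

$$\hat C=\max_{n\le T}\frac1n\sum_{t\le n}v_t\le\sum_{t\le T}\frac{v_t}t.$$

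Lemma A.5 gives $\mathbb E\hat C=O(C\log^2T)$. Substituting this and the value of $\kappa$ into (5) proves the theorem. ∎

**Proof of Theorem 5.2.** Since $v_t\le\bar C$, inequality (4) holds with $\hat C=\bar C$. Also $B_*\le2H^*$ and $|\mathcal B|=O(\log T)$. Now apply (5). ∎

## B Proof of Theorem 5.3

Use the variance clock, and put $\Delta=\kappa H^2\le1$. Fix a good candidate $c$. In this section $K,V,E,D,L,n$ denote the expectations of $K_c,V_c,E_c,D_c,L_c,T_c$.

We first bound the total variance, following the argument of Wu et al. (2022). Within an episode, let $f=h_{M_k}/H\in[0,1]$. Then

$$v_t=\big[P^*f^2(x_t)-f^2(s_{t+1})\big]+\big[f^2(s_{t+1})-f^2(s_t)\big]+\big[f^2(s_t)-(P^*f(x_t))^2\big].$$

The first term is a martingale difference, and the second sums to at most 1 per episode. By (1), the third is at most $2/H+2e_{M_k}(x_t)$. The stopping rule gives $\sum e_{M_k}(x_t)\le2+\sum\bar e_t$ in each episode. Hence

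$$V\le5K+2n/H+2E.\tag{6}$$

Take $m=200/\delta_c\ge64$ and put $Q=L+mD+d\beta m$. Lemma A.1 gives $\bar e_t\le v_t/m+4m\bar\varepsilon_t$. Together with Lemma A.4, this yields

$$E\le V/m+O(Q),\qquad K\le6V/m+O(Q).$$

Substituting into (6) gives $V\le2n/H+32V/m+O(Q)$, so $V\le4n/H+O(Q)$. Therefore

$$H(3K+E)\le76n/m+O(HQ)\le\delta_cn+O(HQ).$$

Now sum over good candidates in (2), using $m\le200/\Delta$ and (3):

$$\mathbb E[\mathrm{Regret}(T)]\le2\Delta T+O(Hd\beta\log T/\Delta).$$

The stated value of $\Delta$ proves the first claim.

For the second claim we may assume $H\le T$. In the norm $\frac12\max_x\|P(\cdot|x)\|_1$, the class lies in the unit ball of a space of dimension at most $d$. A maximal $T^{-2}$-separated subset therefore has at most $(1+2T^2)^d$ members. Run LQPS on this subset, and let $M$ be a member within $T^{-2}$ of $M^*$.

The trajectory laws under $M$ and $M^*$ differ by at most $1/T$ in total variation, so the expected total rewards differ by at most 1. Evaluating (1) at a maximizer of $h_{M^*}-h_M$ gives $\rho^*\le\rho_M+HT^{-2}$. The expected regret under $M^*$ thus exceeds that under $M$ by at most 2. Apply the first claim with $\log N=O(d\log T)$. ∎

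## C Proof of Theorems 5.4 and 5.5

### C.1 Construction for Theorem 5.4

Take $c_1$ sufficiently large, and set

$$k=\frac{\log N}{48},\qquad m=\max\Big\{16,\frac T{1000H^2dA}\Big\},\qquad \eta=\min\Big\{\frac14,\sqrt{\frac km}\Big\},$$

$$\gamma=1-\frac1H,\qquad \bar\mu=\frac1{10H},\qquad \mu=\frac{\bar\mu}{A-1},\qquad J=\lceil9AT^3\sqrt N\rceil.$$

Then $k\ge1$, $\eta m\ge4$ and $\bar\mu T\ge100m$. In particular, $\eta T\ge4000H$.

**States and rewards.** Take a complete binary tree of depth $\ell=\lfloor\log_2((d-1)/2)\rfloor\le H/10$. It has $2^\ell\ge d/4$ leaves. The *locations* are its nodes and two more, $+$ and $-$, so there are at most $d$ of them. The reward is 1 at $+$, 0 at $-$, and $1/2$ elsewhere.

At every step a fresh context $\xi_t\in\{0,\dots,A-1\}^J$ is drawn. Its coordinates are independent, and each nonzero value has probability $\mu$. The state is the location, together with the context if the location is a leaf. The initial state is the root.

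**Transitions.** With probability $1/H$, the next location is the root. Otherwise:

- At an internal node, action 0 moves left and every other action moves right.
- The locations $+$ and $-$ do not change.
- At a leaf, action 0 stays. An action $a\ge1$ is a *trial*, which moves to $+$ with probability $p$ and to $-$ otherwise.

In the null model, $p=1/2-\eta$. For each leaf $z$ and each $j\le J$, model $(z,j)$ differs from the null only at $z$, where

$$p=\tfrac12-\eta+2\eta\big(\mathbf 1\{\xi_{t,j}=a\}-\mu\big).$$

There are $1+2^\ell J\le N$ models. Each has rank at most $d$, because the law of the next state is determined by the law of the next location.

Let $h$ be the optimal $\gamma$-discounted value of the dynamics without returns to the root. Then $h$ solves (1) with $\rho=h(\text{root})/H$, so every model has span at most $H$.

Let $n_z$ count the trials at $z$. Let $n_{z,j}$ count those that are *matched*, meaning $a_t=\xi_{t,j}$. A subscript 0 refers to the null model.

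**Lemma C.1.** *If $\mathbb E_0n_z\le m/(4\mu)$, then $\mathbb P_{z,j}(n_{z,j}\ge2m)\le1/2$ for some $j$.*

### C.2 Proof of Theorem 5.4

Let $f=\pm H/2$ at the locations $\pm$, and $f=0$ elsewhere. The quantity $r(x)-1/2+Pf(x)-f(s)$ equals $\gamma H(p-1/2)$ at a trial and is zero otherwise. So in every model,

$$\mathbb E\sum_tr(x_t)\le\frac T2+\gamma H\,\mathbb E\sum_{\text{trials}}\Big(p-\frac12\Big)+\frac H2.\tag{7}$$

**Case 1: $\mathbb E_0n_z>m/(4\mu)$ for every leaf.** The null model has optimal gain $1/2$. By (7), its regret is at least

$$\gamma H\eta\cdot\frac d4\cdot\frac m{4\mu}-\frac H2\ \ge\ 0.28\,\eta H^2dAm-\frac H2\ \ge\ \frac{\eta T}{8000}.$$

**Case 2: otherwise.** Choose $(z,j)$ by Lemma C.1. In this model a matched trial contributes $w=\gamma H\eta(1-2\mu)\ge0.8\eta H$ to (7). Every other trial contributes a negative amount.

Consider the policy that walks to $z$ and waits for a matched trial. Its long-run rate of matched trials is

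$$\frac1H\cdot\frac{\gamma^\ell\bar\mu}{1-\gamma(1-\bar\mu)}\ge0.8\bar\mu.$$

By the identity preceding (7), $\rho^*\ge1/2+0.8w\bar\mu$.

The count $n_{z,j}$ is at most the number of times $t$ with $\xi_{t,j}\ne0$, which is binomial with mean $\bar\mu T$. Since $\mathbb P_{z,j}(n_{z,j}\ge2m)\le1/2$,

$$\mathbb E_{z,j}n_{z,j}\le2m+\bar\mu T/2+\sqrt{\bar\mu T}\le0.55\bar\mu T.$$

By (7), the regret is at least $w\bar\mu T/4-H/2\ge\eta T/100$.

In both cases the regret is $\Omega(\eta T)$, and $\eta T\ge\min\{T/4,\ H\sqrt{1000\,dAkT}\}$. ∎

### C.3 Proof of Theorem 5.5

Let $n=\lceil4R/(H(A-1))\rceil$. The states are the initial state $o$, the *sites* $1,\dots,n$, and a state $+$. The model $M_0$ is as follows.

- At $o$, action 0 stays and earns $1/2$. Every other action earns 0, and moves to a uniform site with probability $1/H$, staying otherwise.
- At a site, the reward is $1/2$. Action 0 moves to a uniform site. Every other action is a *trial* and moves to $o$.
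- At $+$, the reward is 1 and the next state is $o$.

Equation (1) holds with $\rho=1/2$ and $h=\frac12\mathbf 1\{s=+\}$.

For each site $u$ and action $a\ge1$, model $(u,a)$ makes two changes. The trial $a$ at $u$ leads to $+$. From $+$, the process moves to a uniform site with probability $1/H$ and stays otherwise. Put $\Delta=H/(2(n+H))$. Direct substitution shows that (1) holds with $\rho=1/2+\Delta$ and

$$h(o)=-H(\tfrac12+\Delta),\qquad h(+)=H(\tfrac12-\Delta)=n\Delta,\qquad h(u')=-\Delta+n\Delta\,\mathbf 1\{u'=u\}.$$

This solution has span $H$. All models are weakly communicating and have rank at most 3. There are $1+n(A-1)\le A+4T$ of them.

Under $M_0$, each attempt to leave $o$ costs regret $1/2$ and succeeds with probability $1/H$. Each trial requires a separate success. The expected number of trials is therefore at most $2R/H$, so some pair $(u,a)$ is tried with probability at most $1/2$. The same holds under model $(u,a)$, because the two processes agree until that pair is tried.

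In model $(u,a)$, each step before that trial has regret at least $\Delta$. By (1), the conditional expected regret from the trial onward is at least $-H$. The total is at least $\Delta T/2-H$. Finally, $n+H\le2H+8R/(HA)$ gives $\Delta\ge\min\{1/8,\ H^2A/(32R)\}$. ∎

## D Proof of Supporting Lemmas

Define

$$Z_t(M)=\prod_{i<t}\sqrt{\frac{P_M(s_{i+1}|x_i)}{P^*(s_{i+1}|x_i)}},$$

and extend $Z_t$ to sets of models by summation. Then $Z_t(M^*)=1$ and $q_t(M)=Z_t(M)/Z_t(\mathcal M)$. The $i$-th factor has conditional mean $1-\varepsilon_M(x_i)$ and conditional second moment at most 1.

### D.1 Proof of Lemma A.1

The process $Z_t(\mathcal M)$ is a supermartingale that starts at no more than $N$. Ville's inequality gives part 1.

By Jensen's inequality, $\log Z_t(\mathcal M)\ge0$ decreases in conditional expectation by at least $\bar\varepsilon_t$ at step $t$. This gives part 2.

For part 3, fix $x$ and let $b=\sqrt{P_M(\cdot|x)}-\sqrt{P^*(\cdot|x)}$, so that $\|b\|_2^2=2\varepsilon_M(x)$. By Cauchy–Schwarz, the total variation distance is at most $\|b\|_2$, which is the first bound. With $\tilde f=f-P^*f(x)$,

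$$(P_M-P^*)f(x)=\sum_{s'}b^2\tilde f+2\sum_{s'}b\sqrt{P^*(s'|x)}\,\tilde f.$$

Cauchy–Schwarz gives the second bound. Averaging over $q_t$ and using concavity gives the claim for $\bar P_t$. ∎

### D.2 Proof of Lemma A.2

Fix an episode $k$ and a model $M$. Let $Y$ be the product of the factors of $Z(M)$ over the episode, and let $\phi=\min\{1,\Lambda_M\}$. Optional stopping gives $\mathbb E_kY^2\le1$ and $\mathbb E_k[Ye^{\Lambda_M}]\le1$. Pointwise,

$$\tfrac12Ye^{\Lambda_M}+\tfrac14Y^2+\tfrac14-Y\ \ge\ \tfrac12Y\phi+\tfrac14(Y-1)^2\ \ge\ \tfrac12\phi-\tfrac14\phi^2\ \ge\ \tfrac14\phi.$$

Hence $\mathbb E_kY\le1-\mathbb E_k\phi/4$.

Let $W_k$ be the value of $Z(\mathcal M_c)$ at the start of episode $k$, and let $\theta=1/(NT)$. We always have $\mathbb E_kW_{k+1}\le W_k$. If episode $k$ uses $c$, then $\mathbb E_kW_{k+1}\le W_k(1-I_k/4)$, and Step 1 ensures $W_k\ge\theta Z_\tau(\mathcal M)\ge\theta$. In that case

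$$\mathbb E_k[W_{k+1}+\theta]\le(W_k+\theta)e^{-I_k/8}.$$

So $(W_k+\theta)\exp\big(\frac18\sum_{k'<k\text{ using }c}I_{k'}\big)$ is a supermartingale that starts at no more than $N+\theta$. Its first factor is at least $\theta$, and Ville's inequality finishes the proof. ∎

### D.3 Proof of Lemma A.3

Write $\alpha,\nu,I$ for $\alpha_k(m),\nu_k,I_k$.

**Coverage clock.** Let $n\le T-\tau+1$ be the largest integer with $\sum_{j\le n}C_j(s_\tau)\le m$. Since $m<2T$, an $m$-fast episode reaches $\sigma$ within its first $n$ steps.

Call a step of the episode *counted* if it is among the first $n$ and does not come after $\sigma$. The sum of $e_{M_k}$ over counted steps is always at most $3/2$. It is at least $1/2$ if the episode is $m$-fast.

For $j\le n$, define

$$u_j(x)=\sup_\pi\mathbb P^\pi(x_j=x\mid s_1=s_\tau),$$

$$d_j^M(x)=\mathbb P_k(\text{step }j\text{ of the episode is counted and visits }x\mid M_k=M),$$

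$$b_j(x)=\sum_M\nu(M)\,d_j^M(x)\,e_M(x).$$

Then $d_j^M\le u_j$ and $\sum_{j,x}u_j(x)\le m$. By Cauchy–Schwarz, omitting terms with $u_j(x)=0$,

$$\frac{\alpha^2}4\le\Big(\sum_{j,x}b_j(x)\Big)^2\le m\sum_{j,x}\frac{b_j(x)^2}{u_j(x)}.\tag{8}$$

For $e,e'\in[0,1]$ we have

$$ee'\le\min\{e^2,e'\}+\min\{e'^2,e\},$$

because $ee'\le\min\{e^2,e'\}$ when $e\ge e'$. Expand $b_j(x)^2$ as a double sum over $(M,M')$ and apply this inequality. By symmetry and $d_j^M\le u_j$,

$$\frac{b_j(x)^2}{u_j(x)}\le2\sum_{M,M'}\nu(M)\nu(M')\,d_j^{M'}(x)\min\{e_M(x)^2,\ e_{M'}(x)\}.$$

Now sum over $j$ and $x$. Lemma A.1 gives $e_M^2\le2\varepsilon_M$, so

$$
\begin{aligned}
\sum_{j,x}\frac{b_j(x)^2}{u_j(x)}&\le2\sum_M\nu(M)\,\mathbb E_k\sum_{t\text{ counted}}\min\{e_M(x_t)^2,\ e_{M_k}(x_t)\}\\
&\le2\sum_M\nu(M)\,\mathbb E_k\min\{2\Lambda_M,\ 3/2\}\ \le\ 4I.
\end{aligned}
$$

With (8), this gives $\alpha^2\le16mI$.

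**Variance clock.** Assume $\alpha>0$. On an $m$-fast episode, define a linear functional on differences of kernels by

$$X(Q)=\frac\lambda B\sum_{t=\tau}^\sigma\pm\,Qh_{M_k}(x_t).$$

Choose the signs and $\lambda\in(0,1]$ so that $X(P_{M_k}-P^*)=1/2$. By Lemma A.1 and Cauchy–Schwarz, $|X(P_M-P^*)|\le2\Lambda_M+2\sqrt{2m\Lambda_M}$ for every $M$. Hence

$$\min\{1,X(P_M-P^*)^2\}\le25m\min\{1,\Lambda_M\}.\tag{9}$$

Draw $4d$ independent copies $(M^i,X^i)$ of $(M_k,X)$, conditioned on the episode being $m$-fast. The matrix $G_{ij}=X^j(P_{M^i}-P^*)$ has rank at most $d$ and diagonal $1/2$. We claim that

$$\sum_{i\ne j}\min\{1,G_{ij}^2\}\ge d.\tag{10}$$

This is immediate if at least $d$ entries exceed 1 in absolute value. Otherwise, delete one index for each such entry, leaving a principal submatrix $G'$ of size $n'\ge3d$. The trace–rank inequality (see Alon, 2009) states that $(\operatorname{tr}G')^2\le\operatorname{rank}(G')\|G'\|_F^2$. The squared off-diagonal entries of $G'$ thus sum to at least $n'^2/(4d)-n'/4\ge d$, which proves (10).

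Conditioning on a fast episode multiplies probabilities by at most $1/\alpha$. By (9), each term of (10) has expectation at most $25mI/\alpha^2$. So $d\le16d^2\cdot25mI/\alpha^2$, that is, $\alpha^2\le400dmI$. ∎

### D.4 Proof of Lemma A.4

For an integer $m\le T$, let $F_c(m)$ count the $m$-fast episodes that use $c$. A Bernoulli variable $F$ with mean $\alpha$ satisfies $\mathbb Ee^{F-2\alpha}\le1$. By Ville's inequality, with probability at least $1-p$,

$$F_c(m)\le\sum_{k\text{ using }c}2\alpha_k(m)+\log(1/p).$$

Take $p=1/(6T^4)$. This bound and Lemma A.2 then hold for all $c$ and $m$ on an event $\mathcal E$ of probability at least $1-1/T$. On $\mathcal E$, the inequality $2\alpha\le1/2+2\alpha^2$ and Lemma A.3 give

$$F_c(m)\le K_c/2+O(\Gamma\beta m).$$

Every episode except the last has $\sum(e_{M_k}(x_t)+\bar e_t)\ge1$. Such an episode has $\sum\bar e_t\ge1/2$, or has $\sum v_t>m$, or is $m$-fast. Therefore

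$$K_c\le\mathbf 1\{\text{the last episode uses }c\}+2E_c+V_c/m+F_c(m).$$

Let $L_c$ be this indicator plus $K_c\mathbf 1\{\mathcal E\text{ fails}\}$. Since $\sum_cK_c\le T$, we have $\mathbb E\sum_cL_c\le2$. Rearranging proves the claim for integers $m\le T$. For real $m\le T$, round up. For $m>T$, use $K_c\le T$. ∎

### D.5 Proof of Lemma A.5

Fix $t$ and $x$. For $i\le t$, let $R_i(s)$ be the largest probability of $x_t=x$ given $s_i=s$. Dynamic programming gives $R_i(s)=\max_aP^*R_{i+1}(s,a)$ for $i<t$. So $R_i(s_i)$ is a supermartingale under any algorithm.

Summing over $x$ shows that $Y_i=C_{t-i+1}(s_i)$, for $i\le t$, is a nonnegative supermartingale with $Y_1\le C$. Whenever the current episode began, $v_t\le\min\{\max_iY_i,\,2T\}$. Ville's inequality gives

$$\mathbb Ev_t\le\int_0^{2T}\min\{1,C/y\}\,dy\le C(1+\log2T).\qquad∎$$

### D.6 Proof of Lemma C.1

Let $\chi_t$ indicate a trial at $z$ at time $t$. Define

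$$y_{t,j}=\chi_t\big(\mathbf 1\{\xi_{t,j}=a_t\}-\mu\big),\qquad \iota_{t,j}=\mathbf 1\Big\{\sum_{i<t}y_{i,j}^2<m\Big\}.$$

The likelihood ratio of transition $t$ under model $(z,j)$, relative to the null, is $1+y_{t,j}\omega_t$. Here $\omega_t$ equals $2\eta/(\frac12-\eta)$ if the next location is $+$, equals $-2\eta/(\frac12+\eta)$ if it is $-$, and is zero otherwise. At a trial under the null, $\omega_t$ has conditional mean zero and second moment at most $22\eta^2\le2$.

Define the stopped ratios and their average:

$$R_{t,j}=\prod_{i<t}(1+\iota_{i,j}y_{i,j}\omega_i),\qquad \bar R_t=\frac1J\sum_jR_{t,j}.$$

Under the null, $R_{t,j}^2\exp(-22\eta^2\sum_{i<t}\iota_{i,j}y_{i,j}^2)$ is a supermartingale. The sum in the exponent is at most $m+1$. Hence $\mathbb E_0R_{t,j}^2\le e^{24k}=\sqrt N$.

Let $\varphi(u,a)\in[-1,1]$ have mean zero for each $a\ge1$ when $u$ is distributed as a context coordinate. The coordinates of $\xi_t$ are independent of each other and of all the $R_{t,j}$ and $\iota_{t,j}$. Bounding the term for the chosen action by the sum over all trial actions gives

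$$\mathbb E_0\Big[\chi_t\Big(\frac1J\sum_jR_{t,j}\iota_{t,j}\,\varphi(\xi_{t,j},a_t)\Big)^2\Big]\le\frac{A\sqrt N}J\le\zeta:=\frac1{9T^3}.\tag{11}$$

First take $\varphi=\mathbf 1\{u=a\}-\mu$. By (11), each increment of the martingale $\bar R_t$ has second moment at most $2\zeta$. So $\mathbb E_0|\bar R_t-1|\le\sqrt{2T\zeta}$.

Next take $\varphi=(\mathbf 1\{u=a\}-\mu)^2-\mu(1-\mu)$. On the event $\iota_{t,j}=1$, the variable $R_{t,j}$ is the full likelihood ratio of the history through $x_t$. Hence

$$
\begin{aligned}
\frac1J\sum_j\mathbb E_{z,j}\sum_t\iota_{t,j}y_{t,j}^2&=\sum_t\mathbb E_0\Big[\frac1J\sum_jR_{t,j}\iota_{t,j}y_{t,j}^2\Big]\\
&\le\sum_t\big(\mu\,\mathbb E_0[\chi_t\bar R_t]+\sqrt\zeta\big)\\
&\le\mu\,\mathbb E_0n_z+T\sqrt{2T\zeta}+T\sqrt\zeta\ \le\ \frac m4+1\ \le\ \frac m2.
\end{aligned}
$$

Each matched trial has $y_{t,j}^2=(1-\mu)^2\ge1/2$. So $n_{z,j}\ge2m$ implies $\sum_t\iota_{t,j}y_{t,j}^2\ge m$. By Markov's inequality, the average of $\mathbb P_{z,j}(n_{z,j}\ge2m)$ over $j$ is at most $1/2$. ∎
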